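# Two-sided Multidimensional Central Limit Theorems for Means of the Dirichlet-Ferguson Measure without Moment Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the error made when a $d$-dimensional mean of a Dirichlet-Ferguson measure, with parameter of total mass $\beta\ge1$, is approximated by a nondegenerate Gaussian vector. For the Kolmogorov, the convex and the total variation distances we assume only that the mean exists. In fixed dimension, all three are comparable to an explicit functional of truncated moments (capped at 1), up to an additive term that can be made any prescribed negative power of $\beta$. No additive term is needed if $d\ge5$ and $\beta$ is large. Analogous results hold for the Wasserstein and the $d_2$ distances when the kernels are integrable, and for the $d_3$ distance when they are centered and square integrable. The constant in the total variation upper bound does not depend on the dimension. In the two examples of Torrisi (2023), the bound $O(\beta^{-1/4})$ on the convex distance is replaced by the exact order $\beta^{-1}$.

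## 1. Introduction

Let $\sigma$ be a measure on a Polish space $\mathbb X$ with total mass $\beta\in(0,\infty)$, and let $\eta$ be the Dirichlet-Ferguson measure with parameter $\sigma$, the basic prior of Bayesian nonparametrics (Ferguson (1973)). For a measurable kernel $\mathbf h=(h_1,\dots,h_d):\mathbb X\to\mathbb R^d$, the random mean
$$\mathbf I:=\int_{\mathbb X}\mathbf h(x)\,\eta(\mathrm dx)$$
converges absolutely almost surely if and only if
$$\int_{\mathbb X}\log(1+|\mathbf h|)\,\mathrm d\sigma<\infty, \tag{1.1}$$
see Feigin and Tweedie (1989). We always assume (1.1). We compare $\mathbf I$ with a centered Gaussian vector $\mathbf N$ whose covariance matrix $\Sigma$ is positive definite. Other centerings are covered by adding a constant to $\mathbf h$.

The exact law of $\mathbf I$ has been studied extensively, see Cifarelli and Regazzini (1990) and the survey Lijoi and Prünster (2009), but the formulas are hard to use. A Gaussian approximation in the Wasserstein distance was obtained for $d=1$ by Flint and Torrisi (2023). For general $d$, Torrisi (2023) bounded two smooth distances, $d_2$ and $d_3$, and proved the following estimate for the convex distance $d_c$.

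**Theorem 1.1** (Torrisi (2023), Theorem 4.4). *If $\int\mathbf h\,\mathrm d\sigma=0$, then*
$$d_c(\mathbf I,\mathbf N)\le K(d,\Sigma)\max\{\gamma_1,\sqrt{\gamma_7}\}.$$
*Here $K(d,\Sigma)$ is explicit and grows like $d^6$, $\gamma_1=\sum_{i,j}|\Sigma_{ij}-\operatorname{Cov}(\mathbf I)_{ij}|$, and $\gamma_7$ is an explicit quantity which is finite only if $\mathbf h\in L^4(\sigma)$ and satisfies*
$$\gamma_7\ge\frac{2}{3\beta(\beta+1)(\beta+2)}\sum_{j=1}^d\int|h_j|^3\,\mathrm d\sigma .$$

That paper expects the resulting rates to be suboptimal. For a whole Dirichlet vector with fixed proportions, Ouimet (2022) proved a total variation bound of order $\beta^{-1/2}$. For independent sums, the factor $d^{1/4}$ in the convex distance bounds of Bentkus (2003) and Raič (2019) was recently removed by Ling (2026), see also Zhilova (2026). These results are relevant here: in the representation (2.1) below, $\mathbf I$ lies in a convex set exactly when the infinitely divisible pair $(X,T)$ lies in a convex cone. We therefore take as our benchmark a dimension-free bound on $d_c$ by third moments. Such a bound is one-sided and cannot decay faster than $\beta^{-1/2}$.

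Our aim is to identify the true order of the error for every $\sigma$ and $\mathbf h$. Let $\mu$ be the image of $\sigma$ under $\beta^{-1}\Sigma^{-1/2}\mathbf h$, let $M_j:=\int_{|v|\le1}v^{\otimes j}\mu(\mathrm dv)$, and put
$$\Delta:=|M_1|+\|M_2-(1+\beta^{-1})\mathrm{Id}\|+\|M_3\|+\int_{|v|\le1}|v|^4\mu(\mathrm dv)+\int_{|v|>1}(1+\log|v|)\,\mu(\mathrm dv),$$
where $\|\cdot\|$ is the Hilbert-Schmidt norm. Our main result, Theorem 4.2, shows that for $d\ge5$ and $\beta\ge\beta_*(d)$,
$$C_d^{-1}\min\{1,\Delta\}\le d_c(\mathbf I,\mathbf N)\le d_{TV}(\mathbf I,\mathbf N)\le C\min\{1,\Delta\}. \tag{1.2}$$
The constant $C$ is absolute, and the upper bound holds for all $d$ and $\beta$. In every dimension, for $\beta\ge1$, the lower bound holds up to an additive term $\beta^{-1}$. Including higher truncated moments in $\Delta$ reduces this term to any prescribed negative power of $\beta$.

For $d=1$ the additive term cannot be dropped altogether, because the normal law is exactly a Dirichlet mean for a suitable $\sigma$ of any given mass (Nakano et al. (2024)). Theorem 4.2 also covers the Kolmogorov distance and, under the moment conditions stated there, the Wasserstein, $d_2$ and $d_3$ distances. The benchmark bound follows as a corollary, in total variation.

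Our constants are not explicit, and those in the lower bounds of Theorem 4.2 depend on $d$. Unlike the $d_3$ bound of Torrisi (2023), our results do not cover singular $\Sigma$.

Two-sided estimates by truncated moments are classical for independent sums, see Rozovskii (1978a,b), Hall (1982) and Hall and Barbour (1984). They are the model for (1.2) and for our Fourier argument. For the upper bound we extract a smooth component and integrate by parts, an idea going back to Prokhorov (1952) and developed by Bally and Caramellino (2016). Here the component is found in pairs of jumps of the gamma process, so that the normalizing mass stays fixed. This allows us to remove the random normalization to any order.

Section 2 recalls the gamma representation and defines the error functionals. Section 3 collects preliminary lemmas. The main theorems are proved in Section 4 and applied in Section 5. The proofs of the lemmas of Section 3 are in the Appendix.

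## 2. The Dirichlet-Ferguson measure and the gamma process

Put $W:=\Sigma^{-1/2}\mathbf I$ and $Z:=\Sigma^{-1/2}\mathbf N$. Let $\Pi$ be a Poisson process on $(0,\infty)\times\mathbb R^d$ with intensity $s^{-1}e^{-s}\mathrm ds\,\mu(\mathrm dv)$, and set
$$X:=\sum_{(s,v)\in\Pi}sv,\qquad T:=\frac1\beta\sum_{(s,v)\in\Pi}s .$$
The measure $\eta$ is a normalized gamma process and is independent of the normalizing mass. Hence we may assume that
$$X=TW,\qquad W,\ T,\ Z\text{ are independent},\qquad \beta T\sim\mathrm{Gamma}(\beta,1). \tag{2.1}$$
For $\beta\ge1$ the moments of $T$ are bounded uniformly in $\beta$. The same is true of each negative moment once $\beta$ is large.

### 2.1. The error functionals

The $j$-th cumulant tensor of $X$, when it exists, is $(j-1)!\int v^{\otimes j}\mathrm d\mu$. By (2.1), the natural object to compare with $X$ is $TZ$. We therefore let $(j-1)!\,M_j^*$ be the $j$-th cumulant tensor of $TZ$. If $\kappa_r$ denotes the $r$-th cumulant of $T^2$, then $M_j^*=0$ for odd $j$, and
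$$\langle M_{2r}^*,\xi^{\otimes2r}\rangle=\frac{\kappa_r}{2^{r-1}(r-1)!}|\xi|^{2r}.$$
In particular,
$$M_2^*=(1+\beta^{-1})\mathrm{Id},\qquad\langle M_4^*,\xi^{\otimes4}\rangle=\frac{(\beta+1)(2\beta+3)}{\beta^3}|\xi|^4. \tag{2.2}$$

For even $k\ge4$ and $q\in\{0,1,2\}$ define
$$R_k:=\int_{|v|\le1}|v|^k\,\mathrm d\mu,\qquad\Lambda_q:=\int_{|v|>1}(\log|v|+|v|^q)\,\mathrm d\mu,$$
$$\Delta_{k,q}:=\sum_{j=1}^{k-1}\|M_j-M_j^*\|+R_k+\Lambda_q .$$
The quantity $\Delta$ in (1.2) is $\Delta_{4,0}$.

### 2.2. Two Lévy processes

Write $X=X_0+X_1$, where $X_0$ collects the points with $|v|\le1$. Let $(L_t)$ be a Lévy process with $L_1\overset{\mathcal L}=X_0$.

The variable $T^2$ is infinitely divisible (Bondesson (1992), Chapter 5). Let $(\tau_t)$ be a subordinator with $\tau_1\overset{\mathcal L}=T^2$, and let $L_t^*$ be an independent standard Brownian motion evaluated at time $\tau_t$. Then $L_1^*\overset{\mathcal L}=TZ$. We take $L$ and $L^*$ independent, and denote by $\nu^*$ the Lévy measure of $L^*$.

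**Lemma 2.1.** *For $\beta\ge1$ we have $0\le\kappa_r\le C_r\beta^{1-r}$ and*
$$\int|y|^k\Big(1+\frac{|y|^2}d\Big)\nu^*(\mathrm dy)\le C_kd^{k/2}\beta^{1-k/2}. \tag{2.3}$$

*Proof.* The $j$-th cumulant of $T$ is $(j-1)!\beta^{1-j}$. By the formula of Leonov and Shiryaev (1959),
$$\kappa_r=\sum_\pi\prod_{B\in\pi}(|B|-1)!\,\beta^{1-|B|},$$
where $\pi$ ranges over the partitions of $\{1,\dots,2r\}$ whose blocks are connected by the $r$ pairs $\{2i-1,2i\}$. Such a partition has at most $r+1$ blocks, which proves the first claim. The second follows from $\int|y|^{2r}\mathrm d\nu^*=\kappa_r\,\mathbb E|Z|^{2r}$, valid for $r\ge2$. □

## 3. Preliminaries

### 3.1. Distances between probability measures on $\mathbb R^d$

We write $d_K$, $d_c$ and $d_{TV}$ for the largest difference of probabilities over lower orthants, convex Borel sets and all Borel sets, respectively. The distances $d_W$, $d_2$ and $d_3$ are the suprema of $|\mathbb Eg(Y)-\mathbb Eg(Y')|$ over the following classes:

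- for $d_W$, the 1-Lipschitz functions;
- for $d_2$, the 1-Lipschitz $C^2$ functions whose Hessian has operator norm at most 1;
- for $d_3$, the $C^3$ functions whose second and third partial derivatives are bounded by 1.

We also use the weighted total variation distance
$$D_q(Y,Y'):=\sup_{|f|\le w}|\mathbb Ef(Y)-\mathbb Ef(Y')|,\qquad w(x):=(1+|x|/\sqrt d)^q .$$
The supremum may be restricted to $f\in C_c^\infty(\mathbb R^d)$, and $D_0=2d_{TV}$. Note that $w(x+y)\le w(x)w(y)$ and $w(\lambda x)\le\max\{1,\lambda\}^2w(x)$ for $\lambda>0$.

### 3.2. A smooth component of the gamma process

In this subsection the constants $c,C$ depend only on $k$, and on $p$ where it appears. We assume
$$\varepsilon:=\Delta_{k,q}\le\varepsilon_0, \tag{A}$$
where $\varepsilon_0=\varepsilon_0(k)$ is small. Then $M_2\succeq\frac12\mathrm{Id}$, and Hölder's inequality gives
$$(d/2)^{k/2}\beta^{1-k/2}\le(\operatorname{tr}M_2)^{k/2}\beta^{1-k/2}\le R_k\le\varepsilon. \tag{3.1}$$
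So $\beta/d$ is as large as we wish if $\varepsilon_0$ is small enough. Moreover $M_2\preceq2\,\mathrm{Id}$, $|M_1|\le1$ and $\beta_0:=\mu(|v|\le1)\ge\beta-1$.

**Lemma 3.1.** *Assume (A) and put $\theta(x):=\min\{1,|x|\}w(x)$. For $t\le1$ and $p\ge2$,*
$$\mathbb E|L_t|^p+\mathbb E|L_t^*|^p\le Cd^{p/2},\qquad\mathbb E\theta(X_1)\le C\Lambda_q,\qquad\mathbb Ew(X_1)\le C .$$

Split the points with $|v|\le1$ by independent fair coin tosses. This gives $X_0=X'+X''$, where $X'$ and $X''$ are independent copies of $L_{1/2}$. Let $T_0$ be the contribution of all these points to $T$. Let $\rho_0$ be the probability density proportional to $\exp(-1/(1-16x^2))$ on $(-1/4,1/4)$.

**Lemma 3.2.** *Assume (A). On a suitable probability space there are an integer $n$, a sigma-field $\mathcal G$, an event $G\in\mathcal G$, a $\mathcal G$-measurable $d\times n$ matrix $V$, a $\mathcal G$-measurable vector $b'$, and a vector $\zeta$ with law $\rho_0^{\otimes n}$ independent of $\mathcal G$, such that:*

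*(i) On $G$, $X'=V\zeta+b'$ and $VV^T\succeq c\,\mathrm{Id}$.*

*(ii) $T$, $T_0$, $X''$ and $X_1$ are $\mathcal G$-measurable. Moreover, $(X',G)$ is independent of $(X'',X_1)$, and $(X_0,T_0,G)$ is independent of $X_1$.*

*(iii) $\mathbb P(G^c)\le C\varepsilon^2$.*

### 3.3. Integration by parts

Let $\mathcal E:=x\cdot\nabla$ be the generator of dilations.

**Lemma 3.3.** *Let $\rho$ be $\rho_0$ or the standard normal density. Let $Y=V\zeta+b$, where $\zeta\sim\rho^{\otimes n}$, $V$ and $b$ are deterministic, and $VV^T\succeq c\,\mathrm{Id}$. For $f\in C_c^\infty(\mathbb R^d)$ and every tensor $A$ of order $j$,*
$$|\mathbb E\langle A,\nabla^jf(Y)\rangle|\le C\|A\|\,\|f(Y)\|_{L^2},\qquad|\mathbb E\,\mathcal E^jf(Y)|\le C(d+|b|^2)^{j/2}\|f(Y)\|_{L^2},$$
*where $C$ depends only on $j$ and $c$.*

### 3.4. Characteristic functions

Let $\beta\ge1$. Let $\phi$ and $\phi_*$ be the characteristic functions of $X$ and $TZ$. By Jensen's inequality, $e^{-|\xi|^2}\le\phi_*(\xi)\le1$. We have $\phi/\phi_*=e^\chi$, where
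$$\chi(\xi):=-\int\log(1-i\langle\xi,v\rangle)\,\mu(\mathrm dv)-\log\phi_*(\xi)$$
is continuous and vanishes at the origin. Put $\omega:=\beta^{1-k/2}$ and $\mathbb B:=\{|\xi|<k\}$.

**Lemma 3.4.** *There are a finite family $\mathcal F\subset C_c^\infty(\mathbb B)$ and a constant $C$, both depending only on $d$ and $k$, such that*
$$\sup_{\mathbb B}|\chi|\le C(\Delta_{k,0}+\omega),\qquad\Delta_{k,0}\le C\Big(\max_{a\in\mathcal F}\Big|\int a\chi\,\mathrm d\xi\Big|+\omega\Big).$$
*Moreover, for $\xi\in\mathbb B$,*
$$\Big|\operatorname{Re}\chi(\xi)+\frac12\int_{|v|>1}\log(1+\langle\xi,v\rangle^2)\,\mathrm d\mu\Big|\le C|\xi|^2(\Delta_{k,0}+\omega). \tag{3.2}$$

## 4. Two-sided Multidimensional Central Limit Theorems

### 4.1. Estimates with constants independent of the dimension

**Theorem 4.1.** *Let $k\ge4$ be even and $q\in\{0,1,2\}$. There are constants $c,C>0$, depending only on $k$, such that the following holds for all $d$, $\sigma$, positive definite $\Sigma$, and $\mathbf h$ satisfying (1.1).*

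*(i) $\min\{1,D_q(W,Z)\}\le C\Delta_{k,q}$. In particular, $d_{TV}(\mathbf I,\mathbf N)\le C\Delta_{k,0}$.*

*(ii) If $\Delta_{k,0}\le c$, then $\Delta_{k,0}\le C\,(d_{TV}(\mathbf I,\mathbf N)+R_k+\Lambda_0)$.*

*Proof of Part (i).* We may assume (A), since otherwise the claim is trivial. Fix $f\in C_c^\infty$ with $|f|\le w$.

*Step 1: Regular test functions.* Call $F$ *regular* if it is smooth, it and all its derivatives are bounded, and $\|\nabla^jF\|\le Cw$ for $0\le j\le k$. For such $F$ we have $|F(x+y)-F(x)|\le Cw(x)\theta(y)$. By Lemma 3.1,
$$|\mathbb EF(x+X_1)-F(x)|\le C\Lambda_qw(x). \tag{4.1}$$

The generator of $L$ is
$$\mathcal AF(x)=\int_{|v|\le1}\int_0^\infty(F(x+sv)-F(x))\frac{e^{-s}}s\,\mathrm ds\,\mu(\mathrm dv).$$
Taylor's formula gives $\mathcal AF=\sum_{j<k}j^{-1}\langle M_j,\nabla^jF\rangle+O(R_kw)$. The generator $\mathcal A^*$ of $L^*$ has the same expansion with $M_j^*$ in place of $M_j$. Its remainder is again $O(R_kw)$, by (2.3) and (3.1).

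Put $A_j:=M_j-M_j^*$. Using Lemma 3.1, we obtain for $0<t<s\le1$
$$\frac{\mathrm d}{\mathrm dt}\mathbb EF(L_t+L^*_{s-t})=\sum_{j<k}\frac1j\,\mathbb E\langle A_j,\nabla^jF(L_t+L_{s-t}^*)\rangle+O(R_k). \tag{4.2}$$
Consequently,
$$|\mathbb EF(L_t+L_{s-t}^*)-\mathbb EF(L_s^*)|\le C\varepsilon,\qquad0\le t\le s\le1. \tag{4.3}$$

*Step 2: Comparing $X$ with $TZ$.* Define
$$F(x):=\mathbb E[\mathbf 1_Gf(X'+x)],\qquad F^*(x):=\mathbb E[\mathbf 1\{\tau_{1/2}\ge1/4\}f(L_{1/2}^*+x)].$$
Apply Lemma 3.3 conditionally on $\mathcal G$ and on $\tau_{1/2}$, respectively. Together with Lemma 3.1, it shows that both functions are regular.

By Lemma 2.1, the central moment of order $2k$ of $\tau_{1/2}$ is $O(\beta^{-k})$, and $\mathbb E\tau_{1/2}\ge1/2$. Hence $\mathbb P(\tau_{1/2}<1/4)\le C\beta^{-k}\le C\varepsilon^2$, by (3.1). Using also Lemma 3.2(iii) and the Cauchy-Schwarz inequality, we get
$$|\mathbb Ef(L_{1/2}+x)-F(x)|+|\mathbb Ef(L_{1/2}^*+x)-F^*(x)|\le C\varepsilon w(x).$$
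Write $\approx$ for equality up to $O(\varepsilon)$. The last bound, (4.1) and (4.3) give
$$\begin{aligned}\mathbb Ef(X)&\approx\mathbb EF(X''+X_1)\approx\mathbb EF(L_{1/2})\approx\mathbb EF(L_{1/2}^*)\\&\approx\mathbb Ef(L_{1/2}+L_{1/2}^*)\approx\mathbb EF^*(L_{1/2})\approx\mathbb EF^*(L_{1/2}^*)\approx\mathbb Ef(L_1^*).\end{aligned}$$
Therefore
$$D_q(X,TZ)\le C\varepsilon. \tag{4.4}$$

*Step 3: Smoothness under dilations.* Let $\mathcal Tf(x):=\mathbb Ef(Tx)$. This operator is bounded for the norm $\sup|f|/w$. We claim that, for $1\le m\le k$,
$$|\mathbb E(1-\mathcal T)^mf(W)|\le C(d/\beta)^m+C\varepsilon,\qquad|\mathbb E(1-\mathcal T)^mf(Z)|\le C(d/\beta)^m. \tag{4.5}$$

Let $H:=G\cap\{T_0\ge1/2\}\cap\{|X_1|\le1\}$, which belongs to $\mathcal G$. Since $\beta T_0\sim\mathrm{Gamma}(\beta_0,1)$, we have $\mathbb P(T_0<1/2)\le e^{-c\beta}\le C\varepsilon^2$. Also
$$w(W)\le\Xi\,w(X_1),\qquad\Xi:=(1+1/T_0)^2w(X_0),\qquad\|\Xi\|_{L^2}\le C.$$
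The independence in Lemma 3.2(ii) yields
$$\mathbb E[\mathbf 1_{H^c}w(W)]\le\|\Xi\|_{L^2}\,\mathbb P(G^c\cup\{T_0<1/2\})^{1/2}\,\mathbb Ew(X_1)+\mathbb E\Xi\;\mathbb E\theta(X_1)\le C\varepsilon. \tag{4.6}$$

On $H$ we have $X=V\zeta+b$, where $b$ is $\mathcal G$-measurable and $|b|\le\mathbb E[|X_0|\mid\mathcal G]+1$. We also have $|f(e^tX/T)|\le Ce^{2|t|}w(X_0)$ on $H$. Put $g(t):=\mathbb E[\mathbf 1_Hf(e^tW)]$. Since $T$ is $\mathcal G$-measurable, we may apply Lemma 3.3 to $f(e^t\,\cdot/T)$ conditionally on $\mathcal G$. With Lemma 3.1 and the Cauchy-Schwarz inequality, this shows that
$$\|g\|_{(r)}:=\max_{0\le j\le r}\sup_t\,d^{-j/2}e^{-2|t|}|g^{(j)}(t)|\le C_r.$$

Let $\mathcal Sg(t):=\mathbb Eg(t+\log T)$. From $|\log T|\le|T-1|(1+1/T)$ and $\mathbb ET=1$ we get
$$|\mathbb E\log T|\le\mathbb E[(\log T)^2e^{2|\log T|}]\le C/\beta.$$
A second order Taylor expansion then gives $\|(1-\mathcal S)g\|_{(r)}\le C(d/\beta)\|g\|_{(r+2)}$ for every smooth $g$. Iterating,
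$$|\mathbb E[\mathbf 1_H(1-\mathcal T)^mf(W)]|=|(1-\mathcal S)^mg(0)|\le C(d/\beta)^m.$$
Together with (4.6), this proves the first bound in (4.5). The second is proved in the same way, with $g(t)=\mathbb Ef(e^tZ)$ and the Gaussian case of Lemma 3.3.

*Step 4: Conclusion.* Take $m=k/2-1$, so that $(d/\beta)^m\le C\varepsilon$ by (3.1). Set $\tilde f:=\sum_{j=0}^{m-1}(1-\mathcal T)^jf$. Then $|\tilde f|\le Cw$ and $f=\mathcal T\tilde f+(1-\mathcal T)^mf$. By (2.1) and (4.5),
$$|\mathbb Ef(W)-\mathbb Ef(Z)|\le|\mathbb E\tilde f(X)-\mathbb E\tilde f(TZ)|+C\varepsilon,$$
and (4.4) proves Part (i).

*Proof of Part (ii).* Let $q=0$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. Consider the polynomial
$$p:=\sum_{j<k}\frac{(-1)^j}{j\,2^{j/2}}\,\frac{\langle A_j,\nabla^j\varphi\rangle}\varphi .$$
By orthogonality of the Hermite polynomials, $\|p(Z)\|_{L^2}\ge c\sum_j\|A_j\|$. The $L^1$ and $L^2$ norms of a Gaussian polynomial are equivalent, with constants depending only on its degree (Janson (1997), Chapter 5). Hence there is $f_0\in C_c^\infty$ with $|f_0|\le1$ and $\mathbb E[f_0(\sqrt2Z)p(Z)]\ge c\sum_j\|A_j\|$.

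Put $F(x):=\mathbb Ef_0(x+Z)$. Gaussian integration by parts gives
$$\sum_{j<k}j^{-1}\mathbb E\langle A_j,\nabla^jF(Z)\rangle=\mathbb E[f_0(\sqrt2Z)p(Z)].$$
By Lemma 3.3, $F$ is regular, and so is $\langle A_j,\nabla^jF\rangle/\|A_j\|$ whenever $A_j\ne0$. By (4.5) with $m=1$, we have $D_0(TZ,Z)\le Cd/\beta$. This and (4.3) allow us to replace $L_t+L^*_{1-t}$ by $Z$ on the right of (4.2), at a cost $C(\varepsilon+d/\beta)\sum_j\|A_j\|$. The factor $\varepsilon+d/\beta$ is small by (3.1). Integrating (4.2) with $s=1$, we obtain
$$\mathbb EF(X_0)-\mathbb EF(TZ)\ge c\sum_{j<k}\|A_j\|-CR_k.$$
By (4.1) and (2.1), the left side is at most $C\Lambda_0+2d_{TV}(W,Z)$. □

### 4.2. The order of the error in fixed dimension

**Theorem 4.2.** *Let $k\ge4$ be even, let $\Sigma$ be positive definite, and consider one of the following cases:*

- *$\mathfrak d\in\{d_K,d_c,d_{TV}\}$, $q=0$, and $\mathbf h$ satisfies (1.1);*
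- *$\mathfrak d\in\{d_2,d_W\}$, $q=1$, and $\mathbf h\in L^1(\sigma)$;*
- *$\mathfrak d=d_3$, $q=2$, $\mathbf h\in L^2(\sigma)$ and $\int\mathbf h\,\mathrm d\sigma=0$.*

*Put $\delta:=\min\{1,\mathfrak d(\mathbf I,\mathbf N)\}$. There are constants $C$ and $\beta_*$, depending only on $d$, $k$ and $\Sigma$, such that:*

*(i) For every $\beta\ge1$,*
$$C^{-1}\delta\le\min\{1,\Delta_{k,q}\}\le C\big(\delta+\beta^{1-k/2}\big).$$

*(ii) If $d\ge5$ and $\beta\ge\beta_*$, then*
$$C^{-1}\delta\le\min\{1,\Delta_{4,q}\}\le C\delta .$$

*For $d_c$ and $d_{TV}$ the constants do not depend on $\Sigma$.*

*Proof.* The last assertion follows from the invariance of $d_c$ and $d_{TV}$ under invertible linear maps.

*Proof of Part (i).* In each case $\mathfrak d(\mathbf I,\mathbf N)\le CD_q(W,Z)$. To see this, subtract from the test function its value at the origin when $q=1$, and its affine part when $q=2$. So the left inequality follows from Theorem 4.1.

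For the right inequality we may assume $\delta+1/\beta\le\delta_1$, where $\delta_1$ is a small constant. Otherwise the right side is bounded below by a positive constant.

*Step 1: Smooth test functions.* If $g$ ranges over a bounded subset of the Schwartz space, then
$$|\mathbb Eg(\lambda W)-\mathbb Eg(\lambda Z)|\le C(1+\lambda)^3\delta,\qquad\lambda>0. \tag{4.7}$$
For $d_2$, $d_3$ and $d_W$ this is immediate. For $d_K$, put $\tilde g(x):=g(\lambda\Sigma^{-1/2}x)$. Integration by parts bounds the left side by $\|\partial_1\cdots\partial_d\tilde g\|_{L^1}\,d_K(\mathbf I,\mathbf N)$, and this norm does not depend on $\lambda$. The distances $d_c$ and $d_{TV}$ dominate $d_K$.

For $a\in\mathcal F$, the functions $a/\phi_*$, $\beta\ge1$, form a bounded subset of $C_c^\infty(\mathbb B)$. Apply (4.7) to $g(x)=\int e^{i\langle\xi,x\rangle}a(\xi)\phi_*(\xi)^{-1}\mathrm d\xi$, and integrate $\lambda$ against the law of $T$. This gives
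$$\Big|\int a\,(e^\chi-1)\,\mathrm d\xi\Big|\le C\delta,\qquad a\in\mathcal F. \tag{4.8}$$

*Step 2: Bounding $\Delta_{k,0}$.* Consider any sequence of data $(\sigma,\mathbf h)$ with $\delta+1/\beta\to0$. By (4.7), $W\to Z$ in law, and $T\to1$ in probability. Hence $e^\chi\to1$ uniformly on $\mathbb B$. Since $\chi$ is continuous and $\chi(0)=0$, also $\chi\to0$ uniformly. Lemma 3.4 then gives $\Delta_{k,0}\to0$.

Thus $\Delta_{k,0}$ is as small as we wish if $\delta_1$ is small enough. By (4.8), Lemma 3.4 and $|e^\chi-1-\chi|\le C|\chi|^2$,
$$\Delta_{k,0}\le C\big(\delta+\omega+(\Delta_{k,0}+\omega)^2\big).$$
Absorbing the quadratic term, we get
$$\Delta_{k,0}\le C(\delta+\omega). \tag{4.9}$$
This settles the case $q=0$. In the other cases it remains to prove that $\int_{|v|>1}|v|^q\,\mathrm d\mu\le C(\delta+\omega)$.

*Step 3: The case $q=1$.* The function $g(x):=\int_0^1(1-\cos tx_i)t^{-2}\mathrm dt$ has bounded first and second derivatives. By the definition of $d_2$ and by (2.1),
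$$C\delta\ge\mathbb Eg(X)-\mathbb Eg(TZ)=\int_0^1\phi_*(te_i)\big(1-\operatorname{Re}e^{\chi(te_i)}\big)\frac{\mathrm dt}{t^2}.$$
Put $\alpha_i(t):=\int_{|v|>1}\log(1+t^2v_i^2)\,\mathrm d\mu$, and note that $0\le\alpha_i(t)\le C\Lambda_0\le C$. By (3.2) and (4.9),
$$1-\operatorname{Re}e^{\chi(te_i)}\ge1-e^{\operatorname{Re}\chi(te_i)}\ge c\,\alpha_i(t)-Ct^2(\delta+\omega).$$
Therefore $\int_0^1\alpha_i(t)t^{-2}\mathrm dt\le C(\delta+\omega)$. Now
$$\int_0^1\frac{\log(1+t^2v_i^2)}{t^2}\,\mathrm dt=|v_i|\int_0^{|v_i|}\frac{\log(1+s^2)}{s^2}\,\mathrm ds.$$
If $|v|>1$, some coordinate satisfies $|v_i|\ge|v|/\sqrt d$, and for it the right side is at least $c|v|$. Summing over $i$ proves the claim.

*Step 4: The case $q=2$.* Quadratic test functions give $|\mathbb E|W|^2-d|\le C\delta$. Since $\int|v|^2\mathrm d\mu=\mathbb E|X|^2=(1+1/\beta)\mathbb E|W|^2$, we have
$$\int_{|v|>1}|v|^2\mathrm d\mu=(1+1/\beta)(\mathbb E|W|^2-d)-\operatorname{tr}(M_2-M_2^*)\le C(\delta+\omega).$$

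*Proof of Part (ii).* We first show that $\Delta_{6,0}\ge c/\beta$ for large $\beta$. Otherwise, $\beta\to\infty$ and $\beta\Delta_{6,0}\to0$ along some sequence. By (2.2), along this sequence
$$\operatorname{tr}M_2\to d,\qquad\beta R_4=\beta\langle M_4,\mathrm{Id}\otimes\mathrm{Id}\rangle\to\tfrac23d(d+2).$$
The Cauchy-Schwarz inequality gives $\beta R_4\ge(\operatorname{tr}M_2)^2$. Hence $\frac23d(d+2)\ge d^2$, which is false for $d\ge5$.

Part (i) with $k=6$ now gives $c/\beta\le C(\delta+\beta^{-2})$. So $1/\beta\le C\delta$ for large $\beta$, and Part (i) with $k=4$ concludes the proof. □

### 4.3. Consequences

**Corollary 4.3.** *Let $\Sigma$ be positive definite.*

*(i) If $\beta\ge1$, $\mathbf h\in L^3(\sigma)$ and $\int\mathbf h\,\mathrm d\sigma=0$, then, with absolute constants,*
$$\begin{aligned}d_{TV}(\mathbf I,\mathbf N)&\le C\Big(\|\operatorname{Cov}(W)-\mathrm{Id}\|+\beta^{-3}\int|\Sigma^{-1/2}\mathbf h|^3\mathrm d\sigma\Big)\\&\le C'\big(\|\Sigma^{-1}\|_{op}\gamma_1+\sqrt d\,\|\Sigma^{-1}\|_{op}^{3/2}\gamma_7\big).\end{aligned}$$

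*(ii) Fix $d$ and $\Sigma$, and consider a sequence of data satisfying (1.1), with $\beta\to\infty$. Then the following are equivalent: $\mathbf I\to\mathbf N$ in law; $\mathbf I\to\mathbf N$ in total variation; $\Delta_{4,0}\to0$.*

*(iii) Under (1.1), for all $m\in\mathbb N$ and $\beta\ge1$,*
$$d_{TV}(\mathbf I,\mathbf N)\le C(d,m,\Sigma)\big(d_K(\mathbf I,\mathbf N)+\beta^{-m}\big).$$

*Proof.* In (i) we have $\int v\,\mathrm d\mu=0$ and $\int v^{\otimes2}\mathrm d\mu=(1+1/\beta)\operatorname{Cov}(W)$. Hence
$$\Delta_{4,0}\le2\|\operatorname{Cov}(W)-\mathrm{Id}\|+C\int|v|^3\mathrm d\mu,$$
and Theorem 4.1 applies. The second bound uses $|\mathbf h|^3\le\sqrt d\sum_j|h_j|^3$. Parts (ii) and (iii) follow from Theorem 4.2(i), since convergence in law to $\mathbf N$ implies convergence in $d_K$. □

Part (i) removes the square root from Theorem 1.1 and holds in a stronger distance. Its first bound needs no fourth moments and has no dimensional factor.

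## 5. Linear transformations of Dirichlet vectors and other applications

Under the assumptions of Theorem 5.3 of Torrisi (2023), with $\Sigma$ positive definite, that paper shows that $\gamma_1$ and $\gamma_7$ are $O(C_{1M}^{-1})$, where $C_{1M}$ is the normalizing sequence. It deduces $d_c=O(C_{1M}^{-1/2})$. Corollary 4.3(i) gives $d_{TV}=O(C_{1M}^{-1})$.

The following examples give exact orders. In all of them $\beta\to\infty$, and $d$ is fixed except in Example 4.

**Example 1** (The two examples of Torrisi (2023)). In both examples $\Sigma=d^{-2}\mathrm{Id}$, and $\mu$ puts mass $\beta(1\pm u)/(2d)$ at the points
$$\sqrt{d/\beta}\,\big(\pm e_i-ud^{-1}\mathbf 1\big),\qquad i=1,\dots,d,$$
where $\mathbf 1=(1,\dots,1)^T$. In the first, $u=0$ and $\beta$ is proportional to the sequence $\varphi(M)$ of that paper. In the second, $u=O(\beta^{-1/2})$ and $\beta$ is proportional to $M$.

For large $\beta$ we have $\Lambda_q=0$, $M_1=0$ and
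$$M_2=\mathrm{Id}-u^2d^{-1}\mathbf 1\mathbf 1^T,\qquad M_3=O(|u|\beta^{-1/2}),\qquad R_4=O(\beta^{-1}).$$
Thus $\Delta_{4,q}=O(\beta^{-1})$, while $\Delta_{6,q}\ge\|M_2-M_2^*\|\ge\beta^{-1}$. Theorem 4.2(i), with $k=4$ and $k=6$, gives
$$\mathfrak d(\mathbf I,\mathbf N)\asymp\beta^{-1}\qquad\text{for }\mathfrak d=d_K,\ d_c,\ d_{TV},\ d_W,\ d_2,\ d_3.$$
The earlier bounds were $O(\beta^{-1/4})$ for $d_c$ and $O(\beta^{-1/2})$ for $d_2$ and $d_3$. So the latter two are not sharp in these examples either.

**Example 2** (Heavy tails). Let $\sigma=\beta\nu$, where $\nu$ is rotation invariant on $\mathbb R^d$ and $\nu(|x|>r)=r^{-\alpha}$ for $r\ge1$, with $2\le\alpha\le4$. Take $\Sigma=\mathrm{Id}$ and $\mathbf h(x)=\beta x/a$, where $a$ is the largest solution of $\beta a^{-2}\int_{|x|\le a}|x|^2\mathrm d\nu=d$.

Then $M_1=0$, $M_2=\mathrm{Id}$, $M_3=0$ and $\Lambda_0\asymp\beta a^{-\alpha}$. Moreover $R_4\asymp\beta a^{-\alpha}$ if $\alpha<4$, and $R_4\asymp\beta a^{-4}\log a$ if $\alpha=4$. Theorem 4.2(i) gives
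$$d_K\asymp d_c\asymp d_{TV}\asymp\begin{cases}1/\log\beta,&\alpha=2,\\ \beta^{1-\alpha/2},&2<\alpha<4,\\ \beta^{-1}\log\beta,&\alpha=4.\end{cases}$$
The bound of Theorem 1.1 is infinite in all these cases.

**Example 3** (Cancellation for $d\le4$). Let $\Theta$ be uniform on the unit sphere of $\mathbb R^4$. Let $\mu/\beta$ be the law of $2\beta^{-1}\sqrt{\beta+1}\,(\Theta_1,\dots,\Theta_d)$. For large $\beta$, the odd tensors vanish, $M_2=M_2^*$, and
$$\langle M_4^*-M_4,\xi^{\otimes4}\rangle=(\beta+1)\beta^{-3}|\xi|^4.$$
Hence $\Delta_{6,q}=O(\beta^{-2})$ and $\Delta_{8,q}\ge c\beta^{-2}$, so all six distances have exact order $\beta^{-2}$. Since $\Delta_{4,q}\asymp\beta^{-1}$, the restriction $d\ge5$ in Theorem 4.2(ii) is necessary.

**Example 4** (Growing dimension). Fix $a\in(0,1)$ and suppose $2\le d\le\beta^{1-a}$. Let $\mu/\beta$ be the law of $\beta^{-1}\sqrt{\beta+1}\,Y$, where $Y$ is uniform on $\{-1,1\}^d$. Choose an even $k\ge6/a$.

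For large $\beta$, the odd tensors vanish, $M_2=M_2^*$, $\Lambda_0=0$ and $R_k\le C\beta^{-2}$. For $4\le j<k$,
$$\|M_j\|^2=\iint\langle v,v'\rangle^j\,\mathrm d\mu\,\mathrm d\mu\le\|M_4\|^2\le Cd^2/\beta^2,$$
and $\|M_j^*\|\le Cd/\beta$ by Lemma 2.1. The entries $(i,i,l,l)$, $i\ne l$, of $M_4-M_4^*$ equal $(\beta+1)/(3\beta^2)$. Therefore $\Delta_{k,0}\asymp d/\beta$, and Theorem 4.1 gives
$$d_{TV}(\mathbf I,\mathbf N)\asymp d/\beta,$$
with constants depending only on $a$. A third moment bound is of order $d^{3/2}\beta^{-1/2}$ here, and tends to zero only if $d=o(\beta^{1/3})$.

## 6. Appendix

### 6.1. Proof of Lemma 3.1

The $j$-th cumulant of each coordinate of $L_t$ is at most $2(j-1)!$ in absolute value, because $|M_1|\le1$, $M_2\preceq2\,\mathrm{Id}$ and $|v|\le1$. So the coordinates have bounded moments, and Minkowski's inequality gives $\mathbb E|L_t|^p\le Cd^{p/2}$. Also $\mathbb E|L_t^*|^p\le\mathbb ET^p\,\mathbb E|Z|^p$.

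Next, $|X_1|\le Y:=\sum_{(s,v)\in\Pi,\,|v|>1}s|v|$, and
$$\mathbb E\min\{1,Y\}\le\int_{|v|>1}\int_0^\infty\min\{1,s|v|\}\frac{e^{-s}}s\,\mathrm ds\,\mathrm d\mu\le2\Lambda_0.$$
Moreover $\mathbb EY=\int_{|v|>1}|v|\,\mathrm d\mu$ and $\operatorname{Var}Y=\int_{|v|>1}|v|^2\mathrm d\mu$. The remaining claims follow from
$$\theta(x)\le4\min\{1,|x|\}+4|x|^q\mathbf 1\{q\ge1\},\qquad w\le4+\theta.\qquad□$$

### 6.2. Proof of Lemma 3.2

*Step 1: Construction.* The Poisson process defining $X'$ has intensity at least $c_0\mathbf 1_{[1,2]}(s)\,\mathrm ds\,\mu(\mathrm dv)$ on $\{|v|\le1\}$, with $c_0=e^{-2}/4$. We realize it as the superposition of an independent Poisson process and the first $N_0\sim\mathrm{Poisson}(c_0\beta_0)$ terms of an i.i.d. sequence $(s_i,v_i)$. Here $s_i$ is uniform on $[1,2]$, and $v_i$ is independent of $s_i$ with law $\mu|_{\{|v|\le1\}}/\beta_0$. Group consecutive terms of the sequence into pairs.

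If $a$ is uniform on $[5/4,7/4]$ and $z\sim\rho_0$ is independent of $a$, then $(a+z,a-z)$ has a bounded density supported in $[1,2]^2$. Hence the uniform law on this square is a mixture which gives this law an absolute weight $p_0>0$. Call a pair *active* if its two sizes are drawn from this component.

Put $n:=2\lceil c_1\beta\rceil$. If $c_1>0$ is a small absolute constant, Chernoff's bound shows that the first $N_0$ terms contain at least $n$ active pairs with probability at least $1-Ce^{-c\beta}$.

Write the $j$-th active pair as $(a_j+\zeta_j,u_j)$, $(a_j-\zeta_j,u_j')$. When present, it contributes
$$a_j(u_j+u_j')+\zeta_jy_j\ \text{ to }X',\qquad2a_j/\beta\ \text{ to }T,\qquad\text{where }y_j:=u_j-u_j'.$$
Let $\mathcal G$ be generated by all the ingredients of $\Pi$ except $\zeta_1,\dots,\zeta_n$. Let $V$ have columns $y_1,\dots,y_n$. Let $G$ be the event that at least $n$ active pairs are present and $VV^T\succeq(c_1/4)\mathrm{Id}$. Then (i) and (ii) hold.

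*Step 2: Proof of (iii).* The $y_j$ are i.i.d. with $|y_j|\le2$. Since $\beta$ is large,
$$\frac1{2\beta}\mathrm{Id}\preceq\mathbb Ey_1y_1^T=\frac{2M_2}{\beta_0}-\frac{2M_1M_1^T}{\beta_0^2}\preceq\frac8\beta\mathrm{Id}.$$
Let $S:=\sum_{j\le n/2}y_jy_j^T$, so that $\mathbb ES\succeq(c_1/2)\mathrm{Id}$.

We use the matrix Rosenthal inequality (Mackey et al. (2014), Corollary 7.4). It states that independent centered symmetric matrices $Y_j$, of any size, satisfy
$$\mathbb E\operatorname{tr}\Big(\sum_jY_j\Big)^{4k}\le C_k\Big[\operatorname{tr}\Big(\sum_j\mathbb EY_j^2\Big)^{2k}+\sum_j\mathbb E\operatorname{tr}Y_j^{4k}\Big].$$
Take $Y_j=y_jy_j^T-\mathbb Ey_jy_j^T$ for $j\le n/2$. The last sum is at most $Cn\,\mathbb E|y_1|^{8k}$. Moreover $\sum_j\mathbb EY_j^2\preceq Q:=n\,\mathbb E[|y_1|^2y_1y_1^T]$.

For a unit vector $e$, the measure $n\langle y_1,e\rangle^2\mathrm d\mathbb P$ has mass at most $C$. Hölder's inequality therefore gives
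$$\langle Qe,e\rangle^{2k}\le Cn\,\mathbb E[|y_1|^{4k}\langle y_1,e\rangle^2].$$
Summing over an orthonormal eigenbasis of $Q$ yields $\operatorname{tr}Q^{2k}\le Cn\,\mathbb E|y_1|^{4k+2}$. Since $|y_1|\le2$, Markov's inequality gives
$$\mathbb P(\lambda_{\min}(S)<c_1/4)\le C\,\mathbb E\operatorname{tr}(S-\mathbb ES)^{4k}\le Cn\,\mathbb E|y_1|^k\le CR_k.$$
The matrix $VV^T$ is the sum of two independent copies of $S$, and it fails the required bound only if both copies do. Hence $\mathbb P(G^c)\le Ce^{-c\beta}+CR_k^2\le C\varepsilon^2$, by (3.1). □

### 6.3. Proof of Lemma 3.3

Put $\ell:=(\log\rho)'$. For both choices of $\rho$, the functions $\rho^{(a)}/\rho$ and $\ell^{(a-1)}$, $a\ge1$, lie in every $L^p(\rho)$ with $p<\infty$. The former are centered, and integrations by parts produce no boundary terms.

If $g_1,\dots,g_r\in L^p(\rho)$ are centered and $p\ge2$, then
$$\Big\|\sum_{i_1,\dots,i_r\text{ distinct}}a_{i_1\dots i_r}\prod_{m=1}^rg_m(\zeta_{i_m})\Big\|_{L^p}\le C_{r,p}\|a\|\prod_{m=1}^r\|g_m\|_{L^p(\rho)}. \tag{6.1}$$
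To see this, split the sum according to the order of the indices. Then apply $r$ times the inequality $\|\sum_i\xi_i\|_{L^p}^2\le C_p\sum_i\|\xi_i\|_{L^p}^2$ for martingale differences $\xi_i$.

Let $V^+:=V^T(VV^T)^{-1}$, whose operator norm is at most $c^{-1/2}$. Let $\Phi(\zeta):=f(V\zeta+b)$.

*The first inequality.* Put $\tilde A:=(V^+)^{\otimes j}A$ and $\pi:=\rho^{\otimes n}$. Then $\|\tilde A\|\le C\|A\|$ and
$$\mathbb E\langle A,\nabla^jf(Y)\rangle=\mathbb E\langle\tilde A,\nabla^j\Phi\rangle=(-1)^j\,\mathbb E\big[\Phi\,\langle\tilde A,\nabla^j\pi\rangle/\pi\big].$$
Group the terms of $\langle\tilde A,\nabla^j\pi\rangle/\pi$ according to which indices coincide. Each group has the form (6.1), with factors $\rho^{(a)}/\rho$ and with coefficients forming a subarray of $\tilde A$. The Cauchy-Schwarz inequality proves the claim.

*The second inequality.* The matrix $P:=V^+V$ is an orthogonal projection of rank $d$. Put
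$$z:=V^+b,\qquad u(\zeta):=P\zeta+z,\qquad\mathcal D:=u\cdot\nabla_\zeta.$$
Then $Vu=Y$ and $Pu=u$. Hence $\mathcal D^j\Phi=(\mathcal E^jf)(Y)$ and $\mathcal Du_i=u_i$.

Define $Q_a:=\sum_iu_i^a\ell^{(a-1)}(\zeta_i)$ and $U:=d+Q_1$. Since $\operatorname{div}u=d$, integration by parts gives
$$\mathbb E\,\mathcal D^j\Phi=(-1)^j\,\mathbb E\big[\Phi\,(U+\mathcal D)^j1\big].$$
The function $(U+\mathcal D)^j1$ is a fixed linear combination of products $\prod_m\mathcal D^{r_m}U$ with $\sum_m(r_m+1)=j$. Put $\lambda^2:=d+|b|^2$. By Hölder's inequality it suffices to show that
$$\|\mathcal D^rU\|_{L^p}\le C\lambda^{r+1}\qquad\text{for all }r\ge0,\ p\ge2. \tag{6.2}$$

For $r=0$, write
$$U=\sum_iP_{ii}\big(1+\zeta_i\ell(\zeta_i)\big)+\sum_{i\ne l}P_{il}\,\ell(\zeta_i)\zeta_l+\sum_iz_i\ell(\zeta_i).$$
All the factors are centered, $\|P\|^2=d$ and $|z|\le C|b|$. So (6.1) proves (6.2) for $r=0$. It also shows that $\|Q_1\|_{L^p}\le C\lambda^2$.

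Again by (6.1), $\|u_i\|_{L^p}\le C(P_{ii}+z_i^2)^{1/2}$. Therefore, for $a\ge2$,
$$\|Q_a\|_{L^p}\le C\sum_i(P_{ii}+z_i^2)^{a/2}\le C\lambda^a.$$
Finally, $\mathcal DQ_a=aQ_a+Q_{a+1}$. So for $r\ge1$ the function $\mathcal D^rU$ is a linear combination of $Q_1,\dots,Q_{r+1}$, and (6.2) follows. □

### 6.4. Proof of Lemma 3.4

For real $y$ we have
$$\Big|\log(1-iy)+\sum_{j=1}^{k-1}\frac{(iy)^j}j\Big|\le\frac{|y|^k}k,\qquad|\log(1-iy)|\le\log(1+|y|)+\frac\pi2.$$
The Lévy-Khintchine formula and (2.3) give
$$\log\phi_*(\xi)=\sum_{j<k}\frac{i^j}j\langle M_j^*,\xi^{\otimes j}\rangle+O(|\xi|^k\omega). \tag{6.3}$$
Consequently, on $\mathbb B$,
$$\chi(\xi)=\sum_{j<k}\frac{i^j}j\langle M_j-M_j^*,\xi^{\otimes j}\rangle-\int_{|v|>1}\log(1-i\langle\xi,v\rangle)\,\mathrm d\mu+O\big(|\xi|^k(R_k+\omega)\big), \tag{6.4}$$
and the integral is $O(\Lambda_0)$. This proves the bound on $\sup_{\mathbb B}|\chi|$. Taking real parts proves (3.2).

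Let $r:=k/2$. By Frullani's formula, for $x\ge0$,
$$\Psi(x):=-\sum_{l=1}^r(-1)^l\binom rl\log(1+lx)=\int_0^\infty(1-e^{-sx})^r\frac{e^{-s}}s\,\mathrm ds.$$
The function $\Psi$ is increasing. It satisfies $\Psi(x)\ge cx^r$ for $x\le1$ and $\Psi(x)\ge c(1+\log x)$ for $x\ge1$.

We have $\sum_{l=1}^r(-1)^l\binom rl\,l^j=0$ for $1\le j<r$. Together with (6.3), this gives, for $|\xi|\le1$,
$$\sum_{l=1}^r(-1)^l\binom rl\operatorname{Re}\chi(\sqrt l\,\xi)=\frac12\int\Psi(\langle\xi,v\rangle^2)\,\mu(\mathrm dv)+O(\omega).$$
Integrate this identity against a nonzero, nonnegative, smooth radial function supported in the unit ball. The left side becomes $\operatorname{Re}\int a_0\chi\,\mathrm d\xi$ for a fixed $a_0\in C_c^\infty(\mathbb B)$. On the right, the average of $\Psi(\langle\xi,v\rangle^2)$ is at least $c|v|^k$ for $|v|\le1$, and at least $c(1+\log|v|)$ for $|v|>1$. Hence
$$R_k+\Lambda_0\le C\Big(\Big|\int a_0\chi\,\mathrm d\xi\Big|+\omega\Big). \tag{6.5}$$

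The monomials of degree less than $k$ are linearly independent on $\mathbb B$, so they have a dual family in $C_c^\infty(\mathbb B)$. Let $\mathcal F$ consist of this family and $a_0$. The tensors $M_j-M_j^*$ are symmetric, so they are determined by the coefficients of the polynomial in (6.4). Testing (6.4) against the dual family gives
$$\sum_{j<k}\|M_j-M_j^*\|\le C\Big(\max_{a\in\mathcal F}\Big|\int a\chi\,\mathrm d\xi\Big|+R_k+\Lambda_0+\omega\Big).$$
Combining this with (6.5) completes the proof. □
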